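\documentclass[12pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}

\title{Optimal Statistical Watermarking under a Query Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many tokens are needed to detect a distortion-free, model-agnostic watermark when the average entropy per token is $h$. Huang et al.\ obtained the rate $h^{-1}\ln(1/h)$ for i.i.d.\ tokens by a non-constructive argument. For general autoregressive models, Lattimore showed that token-by-token sampling rules need $h^{-2}$ tokens. We show that the rate for general models is governed by the number $m$ of model queries that the generator makes per token. For every $m\ge 1+\sqrt h$ it is
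\[
\Theta\!\left(\frac{\ln(m/h)}{h\ln m}\right).
\]
Thus any constant overhead gives $h^{-1}\ln(1/h)$ with no independence assumption, and an overhead polynomial in $1/h$ is necessary and sufficient for $h^{-1}$. The upper bound is attained by an explicit polynomial-time scheme, and the lower bound holds for all adaptive generators. Our bounds are also tight in the vocabulary size and in the Type I and Type II errors $\alpha\le\beta$. In this range they close the logarithmic gap left in the i.i.d.\ setting.
\end{abstract}

\section{Introduction}

A statistical watermark lets the provider of a language model recognize the model's output. The provider correlates the sampled text with a secret key, and a detector holding the key tests for this correlation \citep{aaronson,kirchenbauer,christ,kuditipudi}. Two requirements are standard. The watermark should be \emph{distortion-free}, so that the text keeps the law of the model, and \emph{model-agnostic}, so that detection uses neither the model nor the prompt. Under these requirements the watermark must be carried by the randomness of the text, and the hard case is a small average entropy $h$ per token.

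Two rates are known in this case. Token-by-token schemes detect the watermark from about $h^{-2}$ tokens for any model, and \citet{lattimore} proved that such schemes cannot do better in the worst case. \citet{huang} proved that about $h^{-1}\ln(1/h)$ tokens are necessary and sufficient when the tokens are i.i.d. Their model-agnostic watermark is a coupling of whole sequences, whose existence follows from Strassen's theorem. This leaves open whether the faster rate is available for a general model, which the generator can explore only one prefix at a time.

We answer this question by counting queries to the model. Our contributions are the following.
\begin{itemize}
\item We construct a watermark that uses $m>1$ queries per token and attains the rate $\ln(m/h)/(h\ln m)$ for \emph{every} autoregressive model. The entropy may be spread unevenly, at positions that depend on the text. For any fixed $m>1$ the rate is $h^{-1}\ln(1/h)$. To our knowledge, the best earlier guarantee at bounded cost in this generality was $h^{-2}$.
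\item We prove that no generator with the same budget does better, for all $m\ge1+\sqrt h$. The rates $h^{-2}$, $h^{-1}\ln(1/h)$ and $h^{-1}$ correspond to one query, a constant number $m>1$ of queries, and $h^{-\Theta(1)}$ queries per token.
\item For i.i.d.\ tokens from a vocabulary of size $k$, and errors $\alpha\le\beta$, we show that the number of tokens required is $\Theta\big(h^{-1}\ln\frac1\alpha+h^{-1}\ln\frac kh\ln\frac1\beta\big)$. This removes the factor $\ln k$ between the upper and lower bounds of \citet{huang}.
\end{itemize}

\subsection{Related works}

We use the testing framework of \citet{huang}. The closest later work is that of \citet{lattimore}, who gives a nearly optimal detector for the Gumbel scheme of \citet{aaronson}. His lower bound covers schemes that choose each token from the current next-token distribution and fresh key randomness. It gives $h^{-2}$ for a model that is deterministic except at rare random positions. Our hard instances build on that example, and we claim no novelty for the rate $h^{-2}$ at $m=1$. Optimal detection rules for fixed samplers are studied by \citet{li2025}.

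Several sharp results let the detector or the key depend on the model. In the optimal sequence-level schemes of \citet{he}, one of the two does. \citet{huang2026} assume that the detector knows a distribution close to the model, and \citet{li2026} obtain the rate $h^{-1}$ for attribution with a decoder that knows the model.

Spending extra queries on a stronger watermark is an established idea. \citet{christ} discuss rejection sampling of whole responses. They also introduced guarantees in terms of the empirical entropy $\ln(1/\rho(X))$, and cut the text when enough of it has accumulated; we use both ideas. \citet{fairoze} apply rejection sampling to blocks, assuming that every block has enough entropy. \citet{giboulot} and \citet{bahri} choose among several sampled chunks, the latter without distortion, and our resampling step is a conditional version of theirs. Joint watermarking of pairs or blocks of tokens is studied by \citet{chen} and \citet{guo}. What we add is a choice of blocks that works for every entropy profile and that the detector can afford to search for, together with a converse.

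In steganography, \citet{dedic} show that a sender with sampling access needs a number of samples exponential in the rate. Our generator sees entire next-token distributions, and our lower bound has a different cause: the detector does not know where the entropy lies. Undetectability over many outputs and robustness to edits \citep{christ,kuditipudi,mazor} are not treated here.

\subsection{Notation}

Let $V$ be a vocabulary of size $k\ge2$, and let $\Delta(V)$ be the set of distributions on it. For strings, $w\preceq y$ means that $w$ is a prefix of $y$, and $y_{\le t}$ is the prefix of length $t$. A \emph{model} $\rho$ assigns a distribution $\rho_w\in\Delta(V)$ to each string $w$ of length less than $n$. For $w\preceq y$ we put $\rho(y\mid w)=\prod_{|w|<t\le|y|}\rho_{y_{<t}}(y_t)$, and we write $\rho(y)$ when $w$ is empty. Shannon entropy $H$ and relative entropy $\KL$ are in nats. Intervals $(a,b]$ of positions consist of integers. We write $x\wedge y=\min\{x,y\}$ and $(x)_+=\max\{x,0\}$. The constants in $O$, $\Omega$ and $\Theta$ are absolute.

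\section{Watermarking as a Query-Limited Testing Problem}

The provider does not hold the law of the whole text as a table. It can only evaluate the model on prefixes. We add this restriction to the model-agnostic problem of \citet{huang}.

\begin{problem}[Watermarking with a query budget]\label{prob}
A \emph{scheme} on $V^n$ consists of a random key $K$, a rejection region $R=R(K)\subset V^n$, and a generator. None of the three depends on the model. The generator is a randomized algorithm that receives $K$, makes adaptive queries, and outputs $X\in V^n$. A \emph{query} submits a string $w$ and returns $\rho_w$. A nonempty string may be submitted only after the string obtained by deleting its last token.

We require $X\sim\rho$ for every model $\rho$. The scheme has \emph{cost} $m$ if, for every model, the expected number of queries is at most $mn$. Its \emph{Type I error} is $\max_{y\in V^n}\PP(y\in R)$, and its \emph{Type II error} on $\rho$ is $\PP(X\notin R)$.
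\end{problem}

\begin{remark}[Meaning of the cost]
The order of the queries reflects how an autoregressive network is evaluated: with cached prefixes, one query processes one new token. Unwatermarked sampling has cost $1$. The key is ideal shared randomness, which an implementation would replace by a pseudo-random function.
\end{remark}

\begin{definition}[Required number of tokens]
Let $\bar H_\rho(x)=\frac1n\sum_{t=1}^nH(\rho_{x_{<t}})$. Let $\cQ_h$ be the class of models with $\bar H_\rho(x)\ge h$ whenever $\rho(x)>0$. We denote by $n_m(h,k,\alpha,\beta)$ the least $n$ for which some scheme of cost $m$ has Type I error at most $\alpha$ and Type II error at most $\beta$ on every $\rho\in\cQ_h$.
\end{definition}

The class $\cQ_h$ contains every i.i.d.\ model whose token distribution has entropy at least $h$.

\subsection{Examples}

\begin{example}[Gumbel sampling, \citet{aaronson}]\label{ex:gumbel}
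The key consists of independent standard exponential variables $E_{t,v}$. The token $X_t$ is the $v\in V$ that minimizes $E_{t,v}/\rho_{X_{<t}}(v)$. The cost is $1$.
\end{example}

\begin{example}[Selection among chunks, \citet{bahri}]
The generator samples $m$ continuations of a fixed length, selects one using the key, and repeats. The cost is $m$. No single chunk length suits all models. Short chunks are often deterministic and only add noise to the test, while a long chunk may hold far more entropy than a choice among $m$ candidates can use.
\end{example}

\begin{example}[Sequence-level couplings, \citet{huang}]
With $m=\infty$ the generator can query every prefix, and so can realize any coupling of $\rho$ with the law of $R$. Problem~\ref{prob} then becomes their model-agnostic problem.
\end{example}

\section{Statistical Limit under a Query Budget}

\subsection{Rates for general autoregressive models}

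Our main result gives the required number of tokens as a function of all five parameters.

\begin{theorem}\label{thm:main}
Let $k\ge2$, $0<h\le1/4$ and $0<\alpha\le\beta\le0.1$. For $1+\sqrt h\le m\le\infty$,
\[
n_m(h,k,\alpha,\beta)=\Theta\!\left(\frac{\ln(m/h)}{h\ln m}\,\ln\frac1\alpha+\frac{\ln(k/h)}{h}\,\ln\frac1\beta\right),
\]
where $\ln(m/h)/\ln m$ is read as $1$ when $m=\infty$. For $1\le m\le1+h$, the same formula holds with $h^{-2}$ as the coefficient of $\ln\frac1\alpha$.
\end{theorem}

The second term is the length needed for the sampled text to be improbable under the model. It is present even if the detector knows the model. The first term is the length needed to turn that improbability into evidence, and only this term depends on the budget. In Appendix~\ref{app:main} we derive Theorem~\ref{thm:main} from the next two results.

\begin{theorem}[Upper bound]\label{thm:upper}
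There are absolute constants $c_0,C_0>0$ with the following property. Let $1<m<\infty$, $0<h\le1/4$ and $n\ge C_0h^{-1}\ln(m/h)$, and put
\[
\delta=\exp\left(-c_0\,nh\,\frac{\ln m}{\ln(m/h)}\right).
\]
The scheme of Section~\ref{sec:scheme} is distortion-free, has cost $m$, and has Type I error at most $\delta$. For every model $\rho$ it satisfies
\[
\PP\big(X\notin R\ \text{ and }\ \rho(X)\le e^{-nh}\big)\le\delta .
\]
The generator uses a number of arithmetic operations polynomial in $n,k,m$. The detector reads $O(n(m/h)^{1/10}+n\ln n)$ entries of the key.
\end{theorem}

The idea is as follows. Divide the text into periods of length $L\approx h^{-1}\ln(m/h)$. For the price of one period, the generator can redraw a stretch of length $L2^{-d}$ about $2^d$ times. Keeping the draw that best fits the key yields $d$ bits of evidence. But the detector must search among $2^d$ such stretches, which costs it the same $d$ bits. We therefore redraw \emph{two} consecutive pieces of the same stretch, so that the evidence is collected twice and the location is paid for once. A combinatorial lemma shows that $O(\ln L)$ bits of empirical entropy in a period always contain such a pair at some scale, or else a single very improbable token. The proof is in Appendix~\ref{app:upper}.

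\begin{theorem}[Lower bound]\label{thm:lower}
Let $k\ge2$, $0<h\le1/4$, $0<\alpha,\beta\le0.1$ and $1\le m<\infty$. Then
\[
n_m(h,k,\alpha,\beta)=\Omega\!\left(\frac{\ln\big(2+(m-1)/h\big)}{h\ln(m+h)}\,\ln\frac1\alpha\right).
\]
\end{theorem}

The hard models are deterministic except for short bursts of fair coin flips at hidden positions. We use the second-moment method for mixtures \citep{ingster}. The new step bounds the correlation between the output laws for two burst positions by the number of prefixes that the generator is still exploring at the later position. Averaging over that position turns this number into the cost. The proof is in Appendix~\ref{app:lower}.

\begin{remark}[Comparison with previous works]
Fix $k$ and take $\alpha=\beta$. At $m=1$ the rate is $h^{-2}\ln\frac1\alpha$, in agreement with \citet{lattimore}. At any fixed $m>1$ it is $h^{-1}\ln\frac1h\ln\frac1\alpha$. The i.i.d.\ rate of \citet{huang} is therefore attained on all of $\cQ_h$ with an arbitrarily small constant overhead.
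\end{remark}

\begin{remark}[Comparison with the most powerful watermark]
\citet{huang} show that the least Type II error of any distortion-free watermark of $\rho$ at level $a$ is $\beta^*_\rho(a)=\sum_x(\rho(x)-a)_+$. This is at least $\frac12\PP(\rho(X)>2a)$. Taking $m=1/h$ in Theorem~\ref{thm:upper}, our scheme has level $\delta$ and Type II error at most $\delta+2\beta^*_\rho(\delta^{2/c_0}/2)$ on every model. So one efficient model-agnostic scheme competes with the best model-dependent watermark at a polynomially smaller level.
\end{remark}

\begin{remark}[Tightness]
For $1+h<m<1+\sqrt h$ our upper and lower bounds differ by a factor $O(\ln(1/h))$, and we do not determine the rate there. We also do not claim tightness for $\beta<\alpha$. The constants in Theorem~\ref{thm:upper} were chosen to shorten the proof and are far too large for practical use.
\end{remark}

\subsection{Rates in the i.i.d.\ setting}

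Consider the models with i.i.d.\ tokens from some $p\in\Delta(V)$ with $H(p)\ge h$, and place no limit on queries. Following \citet{huang}, let $n_{\mathrm{ump}}$ be the least $n$ at which each of these models has a distortion-free watermark with errors at most $(\alpha,\beta)$. Here the law of $R$ may depend on $p$. Define $n_{\mathrm{minmax}}$ in the same way, with one law of $R$ for all $p$.

\begin{corollary}\label{cor:iid}
For $k\ge2$, $0<h\le1/4$ and $0<\alpha\le\beta\le0.1$, both $n_{\mathrm{ump}}$ and $n_{\mathrm{minmax}}$ are
\[
\Theta\!\left(\frac1h\ln\frac1\alpha+\frac{\ln(k/h)}h\ln\frac1\beta\right).
\]
This rate is attained by an explicit scheme of cost $1/h$.
\end{corollary}

\begin{remark}[Dependence on $k$ and $\alpha$]
The bounds of \citet{huang} on $n_{\mathrm{ump}}$ differ by up to a factor $\ln k$ in both terms. Corollary~\ref{cor:iid} shows that $k$ is needed in the second term and not in the first. They also state the rate $h^{-1}\ln\frac1h\,(\ln\frac1\alpha+\ln\frac1\beta)$ for $n_{\mathrm{minmax}}$, suppressing $k$. This agrees with ours when $\ln\frac1\alpha=\Theta(\ln\frac1\beta)$. For much smaller $\alpha$ it is only an upper bound, and it exceeds the true rate by up to a factor $\ln\frac1h$.
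\end{remark}

\section{Multiscale Watermarking}\label{sec:scheme}

We now describe the scheme of Theorem~\ref{thm:upper}.

\subsection{Scales}

The budget enters through
\[
g=\max\left\{8,\ \left\lfloor\tfrac1{25}\log_2(m-1)\right\rfloor\right\},\qquad \lambda=1\wedge(m-1)2^{-25g}.
\]
Let $D$ be the least positive integer with $2^D\ge102000(D+g)/h$, and put
\[
L=2^D,\qquad s=1000(D+g),\qquad P=\lceil n/L\rceil .
\]
Both parties pad the text to length $PL$ with a fixed token. The padding is treated as a deterministic part of the model and needs no queries. For each \emph{level} $i\ge0$ define
\begin{gather*}
g_i=g\,2^{\lfloor i/25\rfloor},\qquad d_i=\sum_{l<i}g_l,\qquad \ell_i=2^{(D-d_i)_+},\\
\theta_i=125g_i,\qquad \eta_i=s2^{-g_i},\qquad q_i=1-2^{-\lambda g_i},\qquad M_i=2^{d_i+25g-2g_i}.
\end{gather*}
Let $I=\min\{i:d_i\ge D\}$. A \emph{level-$i$ cell} is an interval $(e,e+\ell_i]\subset(0,PL]$ with $e$ a multiple of $\ell_i$. Cells of level $0$ are called \emph{periods}. Cells of level $I$ or more are single positions.

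\subsection{The key and the detector}

A \emph{slot} is a triple $\sigma=(i,b,c)$ of one of two kinds.
\begin{itemize}
\item In a \emph{pair slot}, $i<I$, and $b<c$ are multiples of $\ell_{i+1}$ in the same level-$i$ cell.
\item In a \emph{single slot}, $i\ge I$, $\theta_i\le n$, and $b=c$ is any position.
\end{itemize}
For each slot, the key contains a bit $\xi_\sigma\sim\mathrm{Bernoulli}(q_i)$ and a standard exponential variable $E_\sigma(w)$ for every string $w$. All these variables are independent. The slot is \emph{active} if $\xi_\sigma=1$. It \emph{fires} on a text $y$ if it is active and
\[
\max\{E_\sigma(y_{\le b}),E_\sigma(y_{\le c})\}\le\gamma_i,\qquad\text{where}\quad
\gamma_i=\begin{cases}2^{8g_i}/M_i,&i<I,\\ 2^{-d_i-3g_i},&i\ge I.\end{cases}
\]
The score $S(y)$ is the sum of $g_i$ over all slots $(i,b,c)$ that fire on $y$. The rejection region is
\[
R=\{y:\ S(y)\ge\lambda gP/4\}.
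\]

\subsection{The generator}

Along a string $y$, write
\[
z_t=n\wedge\log_2\frac1{\rho_{y_{<t}}(y_t)},\qquad Z(a,b]=\sum_{a<t\le b}z_t .
\]
The generator works in rounds. In a round that starts from a text $x$ of length $r$, define the crossing times
\[
\tau_{i,j}=\min\{t>r:\ Z(r,t]>j\eta_i\},\qquad j=0,1,2,\dots
\]

\begin{definition}[Pattern]
A \emph{pattern} $(i,b,c,j)$ is a slot together with an integer $j\ge0$. For a pair slot, the pattern \emph{occurs at time $c$} if $\tau_{i,j}$ lies in the level-$i$ cell containing $b$ and $c$, and
\[
\tau_{i,j}\le b,\qquad Z(\tau_{i,j}-1,b]\ge\theta_i,\qquad Z(b,c]\ge\theta_i .
\]
For a single slot, it occurs at time $c$ if $j=0$ and $z_c\ge\theta_i$.
\end{definition}

Given $r$, whether a pattern occurs at time $c$ is determined by $y_{\le c}$. A round has two steps.
\begin{enumerate}
\item Extend $x$ by ordinary sampling until some pattern occurs or the current period ends. Call the resulting string $Y$ the \emph{pilot}. If no pattern has occurred, the round is \emph{incomplete} and returns $Y$. Otherwise it is \emph{complete}, and its \emph{type} is the occurring pattern $(i,b,c,j)$ of largest level, with ties broken lexicographically. The round then earns \emph{credit} $g_i$.
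\item If the slot $\sigma=(i,b,c)$ is inactive, return $Y$. If it is active, let $F$ be the set of extensions of $x$ of length $c$ on which Step 1 would end with the same type. Redraw $Y$ within $F$ as described below, and return it.
\end{enumerate}
Rounds continue until the text is finished or the total credit reaches $gP$. Any remaining tokens are sampled in the ordinary way.

The redrawing uses the following step. It applies the rule of Example~\ref{ex:gumbel} to sampled candidates, as in \citet{bahri}. It keeps the current sample among the candidates, as in particle Gibbs sampling \citep{andrieu}.

\begin{definition}[Race]
Let $\mu$ be a distribution on strings of length $c$, and let $t\le c$. The step $\mathrm{Race}(\mu,t)$ draws $M_i$ independent samples from $\mu$. It forms a pool consisting of $Y$ and those samples that lie in $F$. Let $\hat\mu(w)$ be the fraction of the pool whose length-$t$ prefix is $w$. The step finds the $w$ that minimizes $E_\sigma(w)/\hat\mu(w)$, and replaces $Y$ by a uniformly chosen member of the pool with that prefix.
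\end{definition}

\paragraph{Redrawing a single slot.} Let $u=Y_{<c}$. Replace the last token of $Y$ by the token $v$ that minimizes $E_\sigma(uv)/\rho_u(v)$ subject to $uv\in F$.

\paragraph{Redrawing a pair slot.} Ordinary samples may rarely cross the threshold $j\eta_i$ inside the cell. Conditioning on the exact crossing time is no remedy, because that time may itself carry the entropy we need. We therefore let the candidates branch off one path that stays below the threshold.

Let $(e,e+\ell_i]$ be the cell of the slot, and let $u$ be the prefix of $Y$ of length $\max\{r,e\}$. Call an extension $w$ of $x$ \emph{low} if $Z(r,|w|]\le j\eta_i$ along $w$. Then $u$ is low, and no string in $F$ is low. Write $y^\circ$ for the longest low prefix of $y$. For low $w$, let $\zeta(w)$ be the probability under $\rho_w$ that the next token keeps the string low. A \emph{low continuation} of $w$ is obtained by appending tokens from the model, each conditioned on keeping the string low, until the length is $c$ or $\zeta$ vanishes.
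\begin{enumerate}
\item[(a)] Draw a low continuation $\omega$ of $Y^\circ$. On the strings $y\succeq u$ of length $c$ that are not low, define
\begin{equation}\label{eq:nu}
\nu_{u,\omega}(y)=\one(y^\circ\preceq\omega)\;\rho(y\mid y^\circ)\prod_{u\preceq w\prec y^\circ}\zeta(w),
\end{equation}
and let $\kappa_{u,\omega}$ be the total mass of $\nu_{u,\omega}$.
\item[(b)] Run $\mathrm{Race}(\nu_{u,\omega}/\kappa_{u,\omega},\,b)$.
\item[(c)] With the updated $Y$, run $\mathrm{Race}(\rho(\cdot\mid Y_{\le b}),\,c)$.
\end{enumerate}
A sample in (b) is drawn as follows. Choose $v$ with $u\preceq v\preceq\omega$ and $|v|<c$, with probability proportional to $(1-\zeta(v))\prod_{u\preceq w\prec v}\zeta(w)$. These weights are known from the queries along $\omega$. Draw a token from $\rho_v$ conditioned on making the string not low, and then follow the model up to length $c$. Thus $\omega$ and each sample in (b) or (c) take at most $\ell_i$ queries.

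\section{Conclusions}

The gap between the rates $h^{-2}$ and $h^{-1}\ln(1/h)$ comes from the way the generator accesses the model. A generator that follows a single path needs $h^{-2}$ tokens in the worst case. One that may revise a small constant fraction of its work attains the i.i.d.\ rate on every model. Each further improvement by a constant factor requires raising the budget to a constant power, until the rate $h^{-1}$ is reached.

Our scheme indexes the key by entire prefixes, so it does not survive edits. It remains open whether these rates are compatible with robustness, and whether they can be attained with practical constants.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:iid}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Lower bound.}
Since $\alpha\le\beta\le0.1$, we have $\ln\frac1{\alpha+\beta}\ge\frac23\ln\frac1\beta$. Lemma~\ref{lem:baseline} therefore gives the second term. It also gives the first term when $m=\infty$.

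For finite $m$ we use Theorem~\ref{thm:lower}. If $m\le1+h$, its coefficient of $\ln\frac1\alpha$ is at least $(\ln2)/(2h^2)$. If $\epsilon=m-1\ge\sqrt h$, then
\[
\Big(2+\frac\epsilon h\Big)^2\ge\frac{\epsilon^2}{h^2}+\frac\epsilon h\ge\frac mh,\qquad \ln(m+h)\le\ln(1+2\epsilon)\le2\ln m .
\]
So the coefficient is at least $\ln(m/h)/(4h\ln m)$.

\textbf{Upper bound.}
For $m\ge1/h$ the ratio $\ln(m/h)/\ln m$ lies in $[1,2]$, so we may assume $m\le1/h$. Let $n$ be at least a large constant times the claimed rate. The second term ensures that $n\ge4C_0h^{-1}\ln(4m/h)$. By Lemma~\ref{lem:entropy}, it also ensures that $\PP(\rho(X)>e^{-nh/4})\le\beta/2$ for all $\rho\in\cQ_h$.

Now apply Theorem~\ref{thm:upper} if $m\ge1+\sqrt h$, and Lemma~\ref{lem:gumbel} if $m\le1+h$, in both cases with $h/4$ in place of $h$. The first term ensures that the Type I error and $\PP(X\notin R,\ \rho(X)\le e^{-nh/4})$ are both at most $\alpha/2$. The Type II error is then at most $\alpha/2+\beta/2\le\beta$.
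\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:iid}]
We have $n_{\mathrm{ump}}\le n_{\mathrm{minmax}}\le n_{1/h}(h,k,\alpha,\beta)$. Lemma~\ref{lem:baseline} bounds the first quantity from below, and Theorem~\ref{thm:main} bounds the last from above.
\end{proof}

\subsection{Supporting lemmata}

Suppose that $\alpha,\beta\le0.1$, that $\PP(y\in R)\le\alpha$ for all $y$, and that $\PP(X\in R)\ge1-\beta$. For any distribution $\pi$ on $V^n$, data processing applied to the event $\{X\in R\}$ gives
\begin{equation}\label{eq:dp}
\KL(\PP_{K,X}\,\|\,\PP_K\otimes\pi)\ge(1-\beta)\ln\frac1\alpha-\ln2\ge\frac12\ln\frac1\alpha .
\end{equation}
The first lemma uses the $k$-ary version of the hard instance of \citet{huang}.

\begin{lemma}\label{lem:baseline}
Let $h\le1/4$ and $\alpha,\beta\le0.1$. There is $p\in\Delta(V)$ with $H(p)=h$ such that any coupling of $X\sim p^{\otimes n}$ with a rejection region having errors at most $(\alpha,\beta)$ satisfies
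\[
nh\ge\frac12\ln\frac1\alpha\qquad\text{and}\qquad nh\ge\frac14\ln\frac kh\,\ln\frac1{\alpha+\beta}.
\]
\end{lemma}

\begin{proof}
Consider $p=(1-x,\frac x{k-1},\dots,\frac x{k-1})$, and let $x_0=2h/\ln(k/h)$. Since $k/h\ge8$, we have $x_0\le h$ and $(k-1)/x_0\ge k/(2h)\ge\sqrt{k/h}$. At $x=x_0$ the entropy is thus at least $x_0\ln\frac{k-1}{x_0}\ge h$. By continuity, some $x\le x_0$ gives $H(p)=h$.

Take $K=R$ and $\pi=p^{\otimes n}$ in Eq.~\eqref{eq:dp}. The left side is a mutual information, so it is at most $H(X)=nh$. This is the first bound.

For the second, let $y$ be the most likely string. Then
\[
e^{-2x_0n}\le(1-x)^n=\PP(X=y)\le\PP(y\in R)+\PP(X\notin R)\le\alpha+\beta .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:entropy}
Let $h\le1/4$. For any model $\rho$ and $X\sim\rho$,
\[
\PP\big(\bar H_\rho(X)\ge h,\ \rho(X)>e^{-nh/4}\big)\le\exp\Big(-\frac{nh}{16\ln(2k/h)}\Big).
\]
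\end{lemma}

\begin{proof}
Let $A=\ln(2k/h)$, $U_t=-\ln\rho_{X_{<t}}(X_t)$ and $H_t=H(\rho_{X_{<t}})$. Given $X_{<t}$, the probability that $U_t>x$ is at most $ke^{-x}$. Integrating over $x>A$ gives $\E[U_t\wedge A\mid X_{<t}]\ge H_t-h/2$.

With $a=1-e^{-1}$, we have $e^{-x}\le1-a(x\wedge1)$ for $x\ge0$. Hence the partial products of $\exp\big((a(H_t-h/2)-U_t)/A\big)$ form a supermartingale starting at $1$. On the event in the lemma, the full product is at least $\exp((a/2-1/4)nh/A)$. Since $a/2-1/4>1/16$, Markov's inequality finishes the proof.
\end{proof}

The last lemma is the known $h^{-2}$ guarantee for Gumbel sampling \citep{aaronson}, with the score used by \citet{fu}.

\begin{lemma}\label{lem:gumbel}
For $h\le1/4$ there is a scheme of cost $1$ whose Type I error is at most $e^{-nh^2/32}$, and which satisfies $\PP(X\notin R,\ \rho(X)\le e^{-nh})\le e^{-nh^2/32}$ for every model.
\end{lemma}

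\begin{proof}
Use Example~\ref{ex:gumbel} with the score $S(y)=-\sum_t\ln E_{t,y_t}$. For fixed $y$ this is a sum of $n$ independent standard Gumbel variables. Given the past, $\min_vE_{t,v}/\rho_{X_{<t}}(v)$ is standard exponential. So $S(X)-\ln(1/\rho(X))$ is also such a sum.

A standard Gumbel variable $G$ has mean $\gamma_{\mathrm E}$, Euler's constant. For $|x|\le1/2$, the power series of $\ln\Gamma$ gives $\ln\E e^{x(G-\gamma_{\mathrm E})}=\ln\Gamma(1-x)-\gamma_{\mathrm E}x\le2x^2$. Reject when $S\ge n(\gamma_{\mathrm E}+h/2)$, and apply Chernoff's bound with $x=\pm h/8$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We first collect some facts about the parameters. The choice of $g$ and $\lambda$ gives
\[
\lambda2^{25g}\le m-1,\qquad 2^{25g}=O(m),\qquad \lambda g=\Omega(\ln m).
\]
For the last bound, note that $\lambda=1$ and $g=\Theta(\ln m)$ if $m-1\ge2^{200}$, while $\lambda=2^{-200}(m-1)$ otherwise. Minimality of $D$ gives $L\le204000(D+g)/h$. Hence $D=O(\ln(g/h))$ and $L=O(h^{-1}\ln(m/h))$. We choose $C_0$ so that $n\ge L$. Then
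\begin{equation}\label{eq:P}
n\le PL\le2n,\qquad 51sP\le nh .
\end{equation}
Write $i=25a+l$ with $0\le l<25$. Then $d_i=25(g_i-g)+lg_i$, so
\begin{equation}\label{eq:levels}
25(g_i-g)\le d_i\le50g_i,\qquad i+1\le25g_i/g,\qquad \sum_{i\ge0}2^{-g_i}\le50\cdot2^{-g}\le\frac14 .
\end{equation}
Since $q_i\le\lambda g_i\ln2$ and $g_i\le2^{g_i}$, we also have
\begin{equation}\label{eq:q}
\sum_{i\ge0}q_i2^{-2g_i}\le\frac{\lambda\ln2}4 .
\end{equation}
For $i<I$, a period contains $2^{d_i}$ level-$i$ cells, and each of them contains at most $2^{2g_i}$ level-$i$ slots.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Distortion.}
By Lemma~\ref{lem:round}(i), given the history, each round extends the text as the model would, up to a stopping time. The division of a text into rounds and the credits earned are functions of the text. Multiplying over the rounds and the final stretch gives $\PP(X=y)=\rho(y)$.

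\textbf{Cost.}
The pilots and the final stretch use at most $n$ queries in total. Redrawing a single slot uses none. Redrawing a pair slot uses at most $(2M_i+1)\ell_i\le3L2^{25g-2g_i}$ queries, and given the pilot this happens with probability $q_i\le\lambda g_i$. A complete round therefore adds at most $\lambda2^{25g}L/2$ queries in conditional expectation. Each complete round earns credit at least $g$, so there are at most $P$ of them. By Eq.~\eqref{eq:P}, the expected total is at most $n+\lambda2^{25g}n\le mn$.

\textbf{Type I error.}
Fix a text $y$. Different slots fire on $y$ independently. For $i<I$, the expected number of level-$i$ slots that fire in a given period is at most
\[
2^{d_i+2g_i}q_i\gamma_i^2=q_i2^{22g_i-d_i-50g}\le q_i2^{-3g_i},
\]
by Eq.~\eqref{eq:levels}. For $i\ge I$ it is at most $Lq_i\gamma_i\le q_i2^{-3g_i}$. So Eq.~\eqref{eq:q} gives
\[
\E\,2^{S(y)}\le\exp\Big(P\sum_iq_i2^{-2g_i}\Big)\le2^{\lambda P/4}.
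\]
By Markov's inequality, $\PP(y\in R)\le2^{-\lambda gP/8}$.

\textbf{Type II error.}
Suppose that $\rho(X)\le e^{-nh}$. Then $Z(0,PL]\ge nh$; the cap on $z_t$ does not affect this, since $n\ge nh$. We claim that the total credit reaches $gP$. If it does not, the rounds cover the whole text, and at most $P$ of them are incomplete. Lemma~\ref{lem:pattern} then gives $Z(0,PL]<sP+50sP\le nh$, a contradiction.

Assign a factor $W$ to each round. An incomplete round has $W=1$. A complete round of level $i$ has
\[
W=2^{\lambda g_i/2}\cdot2^{-g_i\one(\text{its slot fires})}.
\]
Whether the slot fires is settled at the end of the round. Put $a_i=2^{-\lambda g_i/2}$, so that $q_i=1-a_i^2$. Since $2^{-g_i}\le a_i/2\le a_i/(1+a_i)$,
\[
a_i^{-1}\big(1-q_i+q_i2^{-g_i}\big)\le a_i^{-1}\big(a_i^2+(1-a_i)a_i\big)=1 .
\]
So $W$ would have conditional mean at most $1$ if every redrawn slot fired. Adding the contribution of the failures, Lemma~\ref{lem:round}(ii) and Eq.~\eqref{eq:q} give
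\[
\E[W\mid\text{history}]\le1+\sum_i2^{g_i}q_i2^{-3g_i}\le2^{\lambda/4}.
\]
There are at most $2P$ rounds, so the product $\Pi$ of their factors satisfies $\E\,\Pi\le2^{\lambda P/2}$.

Different rounds have different slots. Hence, if the credit reaches $gP$ and $X\notin R$, then $\Pi\ge2^{\lambda gP/2-S(X)}\ge2^{\lambda gP/4}$. This has probability at most $2^{\lambda P/2-\lambda gP/4}\le2^{-\lambda gP/8}$. Both error bounds now follow from
\[
\lambda gP\ge\frac{\lambda gn}L=\Omega\Big(nh\,\frac{\ln m}{\ln(m/h)}\Big).
\]

\textbf{Running time.}
For $i<I$, Eq.~\eqref{eq:levels} gives $g_i\le g+D/25$. So there are $O(n2^{2g}L^{2/25})=O(n(m/h)^{1/10})$ pair slots. There are $O(n\ln n)$ single slots, and the detector reads at most three key entries per slot. By Lemma~\ref{lem:pattern}, the generator only needs to test pair patterns with $j<2^{2g_i}$. Each race uses $M_i\le2^{25g}L=O(mn)$ samples. Thus generation takes polynomial time.
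\end{proof}

\subsection{Supporting lemmata}

The first lemma is deterministic. It says that a round cannot consume much entropy without earning a proportional credit.

\begin{lemma}\label{lem:pattern}
Let a round cover the positions $(r,c]$.
\begin{enumerate}
\item[(i)] If it is incomplete, then $Z(r,c]<s$.
\item[(ii)] If it has type $(i,b,c,j)$, then $Z(r,c]\le50sg_i/g$ and $j<2^{2g_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le l\le I$, put $s_l=\theta_I+\sum_{l\le l'<I}(\eta_{l'}+2\theta_{l'})$. By Eq.~\eqref{eq:levels} and $d_{I-1}<D$,
\[
d_{I+1}\le d_{I-1}+3g_{I-1}\le D+3(g+D/25)\le3(D+g).
\]
Hence $s_l\le250d_{I+1}+s/4\le s$.

\emph{Claim.} Let $0\le l\le I$. Suppose that $(t,t']\subset(r,c]$ lies in one level-$l$ cell, that $t'$ is a multiple of $\ell_{l+1}$, and that $Z(t,t']\ge s_l$. Then a pattern of level at least $l$ occurs at some time $\le t'$.

We use downward induction on $l$. For $l=I$ the interval is one position with $z_{t'}\ge\theta_I$, so a pattern of level $I$ occurs.

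Let $l<I$. Take $j'=\lceil Z(r,t]/\eta_l\rceil$ and $a=\tau_{l,j'}-1$. Since $Z(r,t]\le j'\eta_l<Z(r,t]+\eta_l$, we have $t\le a<t'$ and $Z(t,a]<\eta_l$. Let $b'$ be the least multiple of $\ell_{l+1}$ with $b'>a$ and $Z(a,b']\ge\theta_l$. Then $b'\le t'$.

If $Z(b',t']\ge\theta_l$, the pattern $(l,b',t',j')$ occurs. Otherwise put $t''=\max\{a,b'-\ell_{l+1}\}$. Minimality of $b'$ gives $Z(a,t'']<\theta_l$, so
\[
Z(t'',b']>s_l-\eta_l-2\theta_l=s_{l+1}.
\]
The interval $(t'',b']$ lies in one level-$(l+1)$ cell, and $b'$ is a multiple of $\ell_{l+2}$. The induction hypothesis proves the claim.

For (i), apply the claim with $l=0$ to $(r,c]$. Here $c$ is a multiple of $L$, and no pattern has occurred.

For (ii), let $t_l$ be the larger of $r$ and the left endpoint of the level-$l$ cell containing $c$. Then $r=t_0\le t_1\le\dots\le t_I=c-1$. A nonempty interval $(t_l,t_{l+1}]$ lies in one level-$l$ cell and ends at a multiple of $\ell_{l+1}$. No pattern occurs before time $c$, so the claim gives $Z(t_l,t_{l+1}]<s$ for all $l<I$.

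\textbf{Case 1: $i<I$.} No pattern of level above $i$ occurs by time $c$, so the claim gives $Z(t_{i+1},c]<s$. Thus $Z(r,c]<(i+2)s\le50sg_i/g$. Moreover $j\eta_i<Z(r,c]$, so $j<(i+2)2^{g_i}\le2^{2g_i}$. Here we used $i+2\le4g_i\le2^{g_i}$.

\textbf{Case 2: $i\ge I$.} Here $j=0$, and maximality of the level gives $z_c<\theta_{i+1}\le250g_i$. Thus $Z(r,c]<Is+250g_i\le50sg_i/g$.
\end{proof}

We use a standard fact about independent exponential variables whose rates sum to one. Their minimum is standard exponential and is independent of the minimizing index, whose law is given by the rates.

\begin{lemma}\label{lem:race}
Suppose that the input $Y$ of $\mathrm{Race}(\mu,t)$ has law $\mu(\cdot\mid F)$ and is independent of $(E_\sigma(w))_{|w|=t}$. Then the output $Y'$ has law $\mu(\cdot\mid F)$, and
\[
\mu(F)\;\E\big[E_\sigma(Y'_{\le t})\big]\le\frac1{M_i}+\max_w\mu\big(\{y\in F:y_{\le t}=w\}\big).
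\]
\end{lemma}

\begin{proof}
The pool has $N+1$ members, where $N\sim\mathrm{Binom}(M_i,\mu(F))$. Given $N$, they are i.i.d.\ with law $\mu(\cdot\mid F)$. Given the pool, the selected prefix has law $\hat\mu$. So $Y'$ is a uniform member of the pool, which proves the first assertion.

Given the pool, $E_\sigma(Y'_{\le t})$ has mean $\sum_w\hat\mu(w)^2$. This is the probability that two members, drawn with replacement, share their prefix. Its expectation is at most
\[
\E\frac1{N+1}+\max_w\mu(y_{\le t}=w\mid F).
\]
Finally, $\E\frac1{N+1}\le\frac1{(M_i+1)\mu(F)}$ for a binomial variable.
\end{proof}

\begin{lemma}\label{lem:round}
Condition on the history before a round, including all key entries read so far.
\begin{enumerate}
\item[(i)] The string returned by the round has the same law as the pilot.
\item[(ii)] The probability that the round is complete with level $i$, and that its slot is active but does not fire, is at most $q_i2^{-3g_i}$.
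\end{enumerate}
\end{lemma}

\begin{proof}
Let the round start from $x$, of length $r$. Earlier rounds have read only slots with $c\le r$. So the key entries of the slots with $c>r$ are independent of the history and of the pilot. In particular, given the pilot, its slot is active with probability $q_i$, independently of the variables $E_\sigma$.

It therefore suffices to study the round in which redrawing is always carried out. For this round we show that the law of $Y$ given its type is preserved, and that
\begin{equation}\label{eq:goal}
\Psi_i:=\E\big[\max\{E_\sigma(Y_{\le b}),E_\sigma(Y_{\le c})\}\,\one(\text{the level is }i)\big]\le\gamma_i2^{-3g_i},
\end{equation}
where $Y$ is the returned string. Part (ii) then follows from Markov's inequality.

\textbf{Single slots.}
Fix the type and $u=Y_{<c}$, and let $F_u=\{v\in V:uv\in F\}$. This event has probability $\rho(u\mid x)\rho_u(F_u)$. Given it, the old and the new last token both have law $\rho_u(\cdot\mid F_u)$. The conditional mean of $E_\sigma(Y)$ is
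\[
\sum_{v\in F_u}\rho_u(v\mid F_u)^2\le2^{-\theta_i}/\rho_u(F_u).
\]
Summing over $u$ and over the at most $L$ values of $c$ gives $\Psi_i\le L2^{-\theta_i}$. Hence $\Psi_i/\gamma_i\le2^{2d_i+3g_i-125g_i}\le2^{-3g_i}$.

\textbf{Pair slots: the first race.}
Fix a type $(i,b,c,j)$ with cell $\cC$. Let $p_j(\cC)$ be the probability that $\tau_{i,j}\in\cC$ when the model is run from $x$ without stopping. Let $\Lambda(\cdot\mid w)$ be the law of a low continuation of $w$. For low $u$ and for $y\succeq u$ of length $c$ that is not low,
\begin{equation}\label{eq:swap}
\rho(y\mid u)\,\Lambda(\omega\mid y^\circ)=\Lambda(\omega\mid u)\,\nu_{u,\omega}(y).
\end{equation}
Indeed, both sides vanish unless $y^\circ\preceq\omega$ and $\rho(y^\circ\mid u)>0$. In that case the identity follows from Eq.~\eqref{eq:nu} and
\[
\Lambda(\omega\mid u)=\frac{\rho(y^\circ\mid u)}{\prod_{u\preceq w\prec y^\circ}\zeta(w)}\,\Lambda(\omega\mid y^\circ).
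\]

Write $\mu=\nu_{u,\omega}/\kappa_{u,\omega}$. By Eq.~\eqref{eq:swap}, the round has the given type, prefix $u$ and path $\omega$ with probability
\[
\rho(u\mid x)\,\Lambda(\omega\mid u)\,\kappa_{u,\omega}\,\mu(F),
\]
and given these the pilot has law $\mu(\cdot\mid F)$. So Lemma~\ref{lem:race} applies, and the first race preserves the law of $Y$ given its type.

For $y\in F$ we have $|y^\circ|=\tau_{i,j}-1<b$ and $Z(|y^\circ|,b]\ge\theta_i$. The strings with prefix $y_{\le b}$ therefore have $\nu_{u,\omega}$-mass at most $\rho(y_{\le b}\mid y^\circ)\le2^{-\theta_i}$. Summing over $\omega$ and over low $u$ of the prescribed length, Lemma~\ref{lem:race} gives
\begin{align}
\E\big[E_\sigma(Y_{\le b})\one(\text{this type})\big]
&\le\sum_{u,\omega}\rho(u\mid x)\Lambda(\omega\mid u)\Big(\frac{\kappa_{u,\omega}}{M_i}+2^{-\theta_i}\Big)\notag\\
&\le\frac{p_j(\cC)}{M_i}+2^{-\theta_i}.\label{eq:first}
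\end{align}
For the last step, sum Eq.~\eqref{eq:swap} over $y$ and $\omega$. This shows that $\sum_\omega\Lambda(\omega\mid u)\kappa_{u,\omega}$ is the probability, given $u$, that $|u|<\tau_{i,j}\le c$.

\textbf{Pair slots: the second race.}
After the first race, the round has the given type and $Y_{\le b}=v$ with probability $\rho(v\mid x)\rho(F\mid v)$. Given this event, $Y$ has the law $\rho(\cdot\mid v)$ conditioned on $F$. The entries $E_\sigma(w)$ with $|w|=c$ have not been read, since $b<c$. So Lemma~\ref{lem:race} applies again. The second race preserves the law of $Y$ given its type, and it leaves $Y_{\le b}$ unchanged.

Every $y\in F$ has $\rho(y\mid y_{\le b})\le2^{-\theta_i}$, and $\tau_{i,j}\in\cC$ along its prefix $y_{\le b}$. Summing over these prefixes $v$,
\begin{equation}\label{eq:second}
\E\big[E_\sigma(Y_{\le c})\one(\text{this type})\big]\le p_j(\cC)\Big(\frac1{M_i}+2^{-\theta_i}\Big).
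\end{equation}

\textbf{Pair slots: summing over types.}
By Lemma~\ref{lem:pattern}, at most $2^{2g_i}$ values of $j$ arise. Each of the $2^{d_i}$ cells in the current period has at most $2^{2g_i}$ slots, and $\sum_\cC p_j(\cC)\le1$. Also $2^{d_i-\theta_i}\le1/M_i$ by Eq.~\eqref{eq:levels}. Adding Eqs.~\eqref{eq:first} and~\eqref{eq:second} over all types of level $i$ gives
\[
\Psi_i\le2\cdot2^{4g_i}\Big(\frac1{M_i}+2^{d_i-\theta_i}\Big)\le\frac{4\cdot2^{4g_i}}{M_i}=4\gamma_i2^{-4g_i}.
\]
This proves Eq.~\eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
The notation of Section~\ref{sec:scheme} is not used in this proof. Consider a scheme of cost $m$ on $V^n$ with errors at most $(\alpha,\beta)$ on $\cQ_h$. Note that $2+(m-1)/h\le m/h$. If $m\ge1/h$ or $h\ge1/30$, the claimed bound is $O(h^{-1}\ln\frac1\alpha)$ and follows from Lemma~\ref{lem:baseline}. So assume $m<1/h$ and $h<1/30$, and put
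\[
s=\Big\lfloor\log_2\Big(2+\frac{m-1}h\Big)\Big\rfloor,\qquad J=\Big\lceil\frac{2nh}s\Big\rceil,\qquad L=\Big\lfloor\frac n{3J}\Big\rfloor .
\]
We have $1\le s\le2\log_2(1/h)$, and Lemma~\ref{lem:baseline} gives $nh\ge\frac{\ln5}4\ln\frac1h$. Hence $s\le8nh$, and it follows that
\begin{equation}\label{eq:lbpar}
2nh\le Js\le10nh,\qquad L\ge s,\qquad L\ge\frac n{6J}.
\end{equation}

\textbf{A random model.}
We use two tokens, $0$ and $1$. Answers at strings containing any other token are fixed arbitrarily. For $0\le j<J$ let $e_j=(3j+1)L$. Attach a uniform bit $B_v$ to every binary string $v$. Attach a uniform offset $T_u\in\{0,\dots,L-1\}$ to every binary string $u$ whose length is one of the $e_j$. All these variables are independent of each other and of the key.

Call $v$ \emph{free} if it has a prefix $u$, of some length $e_j$, such that $e_j+T_u\le|v|<e_j+T_u+s$. Let $\rho_v$ be uniform on $\{0,1\}$ if $v$ is free, and the point mass at $B_v$ otherwise. Every binary text has exactly $Js$ free proper prefixes. Since $Js\ln2\ge nh$, the model always lies in $\cQ_h$.

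From now on, probabilities include the draw of the model. With $\mathsf U$ denoting the uniform law on binary strings of the relevant length, Eq.~\eqref{eq:dp} gives
\begin{equation}\label{eq:need}
\Delta:=\E\,\KL(\PP_{X\mid K}\,\|\,\mathsf U)\ge\frac12\ln\frac1\alpha .
\end{equation}

\textbf{Two properties of the generator.}
\begin{enumerate}
\item[(G1)] Almost surely, $\rho(X)>0$ and every proper prefix of $X$ is queried.
\item[(G2)] For a fixed key and fixed private randomness, whether $v$ is queried does not depend on the variables attached to $v$ and its extensions.
\end{enumerate}
For (G1), suppose that on some model the generator outputs $y$ with positive probability without querying $y_{<t}$. Change $\rho_{y_{<t}}$ so that $y_t$ has probability zero. The generator still outputs $y$ with positive probability, which contradicts distortion-freeness. For (G2), no extension of $v$ can be queried before $v$, and the answers at all other strings do not involve those variables.

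\textbf{Splitting the text.}
Let $N_t$ be the number of distinct binary strings of length $t$ that are queried. By (G1), $N_t\ge1$ for $0\le t<n$. Put
\[
\epsilon_j=\frac1L\sum_{t=3jL}^{3(j+1)L-1}(\E N_t-1),\qquad\text{so that}\qquad\sum_{j<J}\epsilon_j\le\frac{(m-1)n}L\le6J(m-1).
\]
Let $b_j\in[3jL,e_j)$ minimize $\E N_t$ over that range, and let $b_J=n$. The prefix $X_{\le b_0}$ is determined by the bits $B_v$, so it is uniform and independent of $K$. By the chain rule, $\Delta=\sum_{j<J}\Delta_j$, where
\[
\Delta_j=\E\,\KL\big(\PP_{X_{(b_j,b_{j+1}]}\mid K,X_{\le b_j}}\,\big\|\,\mathsf U\big).
\]
We will show that
\begin{equation}\label{eq:segment}
\Delta_j\le\ln(1+\chi)+3\ln(1+\epsilon_j),\qquad\text{where }\chi=2s2^s/L .
\end{equation}

\textbf{The second moment on one segment.}
Fix $j$, and write $b=b_j$, $b'=b_{j+1}$ and $e=e_j$. In this step we condition on $K$. For $w\in\{0,1\}^b$, let $O_w$ be the event that $w$ is queried, and let $o_w$ be its probability. Fix $w$ with $o_w>0$.

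Following the bits $B_v$ from $w$ leads to a string $u$ of length $e$. Let $T=T_u$. This offset is uniform and independent of the bits. By (G2), conditioning on $O_w$ does not change the law of the variables attached to $w$ and its extensions. Write $\PP_\tau$ and $\E_\tau$ for conditioning on $O_w$ and $T=\tau$. For binary $y\succeq w$ of length $b'$, define
\[
f_\tau(y)=2^{b'-b}\,\PP_\tau(X_{\le b'}=y),\qquad f^w=\frac1L\sum_{\tau=0}^{L-1}f_\tau .
\]
Averages, inner products and norms of these functions refer to the uniform law on such $y$. We record two facts.
\begin{enumerate}
\item[(F1)] We have $f_\tau\le2^s$. Indeed, $X_{\le b'}=y$ requires $b'-b-s$ independent bits to agree with $y$.
\item[(F2)] If $v\succeq w$ has length $e+\tau$, then the average of $f_\tau$ over the extensions of $v$ is at most $1$. Indeed, this average equals $2^{|v|-b}\,\PP_\tau(X_{\le|v|}=v)$, and the event requires $|v|-b$ independent bits to agree with $v$.
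\end{enumerate}
Together they give $\langle f_\tau,f_{\tau'}\rangle\le2^s$ for all $\tau,\tau'$.

Now let $\tau'\ge\tau+s$ and $t=e+\tau'$. For binary $v\succeq w$ of length $t$, let $\bar v$ be its extension to length $b'$ obtained by following the bits. Under $\PP_\tau$, if $X_{\le t}=v$, then $v$ is queried by (G1). Moreover $X_{\le b'}=\bar v$, because the free prefixes of $X$ in this segment are all shorter than $t$. Hence
\[
\langle f_\tau,f_{\tau'}\rangle=\E_\tau\big[f_{\tau'}(X_{\le b'})\one(w\preceq X)\big]\le\sum_v\E_\tau\big[\one(v\text{ is queried})\,f_{\tau'}(\bar v)\big].
\]
By (G2), given that $v$ is queried, $\bar v$ is still a uniform extension of $v$ under $\PP_\tau$. By (F2) for $\tau'$, the conditional mean of $f_{\tau'}(\bar v)$ is then at most $1$. Writing $N^w_t$ for the number of queried binary extensions of $w$ of length $t$, we obtain
\[
\langle f_\tau,f_{\tau'}\rangle\le\E_\tau N^w_{e+\tau'}\le1+\E_\tau\big(N^w_{e+\tau'}-1\big)_+ .
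\]
At most $2sL$ ordered pairs have $|\tau-\tau'|<s$. Averaging over all pairs therefore gives
\begin{equation}\label{eq:moment}
\|f^w\|^2\le1+\chi+\frac2L\sum_{t=e}^{e+L-1}\E\big[(N^w_t-1)_+\mid K,O_w\big].
\end{equation}

\textbf{From the second moment to relative entropy.}
We have $\E\sum_wo_w=\E N_b$ and $\sum_w(N^w_t-1)_+\le N_t-1$. The choice of $b$ gives $\E N_b-1\le\frac1L\sum_{t=e-L}^{e-1}(\E N_t-1)$. Multiplying Eq.~\eqref{eq:moment} by $o_w$, summing over $w$ and averaging over $K$, we get
\[
\E\sum_wo_w\|f^w\|^2\le(1+\chi)(1+2\epsilon_j),\qquad \E\sum_wo_w\le1+\epsilon_j .
\]
Let $p_w$ be the average of $f^w$. By (G1), $\PP(X_{\le b}=w\mid K)=o_wp_w$. Given $K$ and $X_{\le b}=w$, the segment has density $f^w/p_w$ with respect to $\mathsf U$. Its relative entropy is therefore at most $\ln(\|f^w\|^2/p_w^2)$. Applying Jensen's inequality to each of the two terms below,
\begin{align*}
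\Delta_j&\le\E\sum_{w:\,o_wp_w>0}o_wp_w\Big(\ln\frac{\|f^w\|^2}{p_w}+\ln\frac1{p_w}\Big)\\
&\le\ln\E\sum_wo_w\|f^w\|^2+\ln\E\sum_wo_w .
\end{align*}
Since $1+2\epsilon_j\le(1+\epsilon_j)^2$, this proves Eq.~\eqref{eq:segment}.

\textbf{Conclusion.}
By Eq.~\eqref{eq:lbpar}, $\chi\le120h2^s\le240(m+h-1)$. Sum Eq.~\eqref{eq:segment} over $j$. Concavity of the logarithm and the inequality $1+ax\le(1+x)^a$, valid for $a\ge1$ and $x\ge0$, give
\[
\Delta\le J\big(\ln(1+\chi)+3\ln(1+6(m-1))\big)\le258J\ln(m+h)\le2580\,\frac{nh}s\ln(m+h).
\]
Since $s\ge\frac12\ln(2+(m-1)/h)$, comparison with Eq.~\eqref{eq:need} proves the theorem.
\end{proof}

\end{document}
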